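# Sharp Limits for Detecting Local Cyclic Monotonicity through Graphical Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garrido proved that a locally maximal hypomonotone mapping on a Hilbert space is locally monotone when its graphical derivatives are positive semidefinite. We determine how far this criterion extends from pairs of points to cycles. Suppose that the derivatives are also sectorial with half-angle $0<\theta<\pi/2$, as happens with $\theta=\pi/k$ when they are $k$-cyclically monotone, $k\ge3$. Then all triples of graph points near the reference point satisfy
$$\sin\frac{\pi-\theta}{3}\sum_{j\in\mathbb Z_3}\langle y_j,x_{j+1}-x_j\rangle+\sin\frac{\theta}{3}\sum_{j\in\mathbb Z_3}\langle y_j,x_{j-1}-x_j\rangle\le0.$$
In dimension at least two, the ratio of the coefficients is optimal. In the same dimensions, an inequality of this form for cycles of four or more points requires equal coefficients, and so expresses only monotonicity. The three-point inequality and its extremal mapping both come from a diffeomorphism of the plane onto an open triangle, built from the Airy function.

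**Keywords:** Variational analysis · Local monotonicity · Cyclic monotonicity · Graphical derivative · Numerical range

**Mathematics Subject Classification:** 49J52 · 49J53 · 47H05

## 1 Introduction

Monotone mappings and subdifferentials of convex functions are the two ends of a scale. A mapping is $k$-cyclically monotone if $\sum_j\langle y_j,x_{j+1}-x_j\rangle\le0$ along every cycle of $k$ points of its graph. The case $k=2$ is monotonicity, and the maximal mappings having this property for all $k$ are the convex subdifferentials [17]. The intermediate classes are studied, for instance, in [2, 3, 7]. For linear operators, Asplund [1] showed that $k$-cyclic monotonicity means that the numerical range lies in the sector $|\arg z|\le\pi/k$.

Both ends of the scale can be recognized by generalized differentiation. Garrido [8] proved that a locally maximal hypomonotone mapping on a Hilbert space is locally maximal monotone exactly when its graphical derivatives are positive semidefinite near the reference point. He deduced a second-order test for variational convexity. Coderivative criteria for local monotonicity appear in [12, 14], and tests on subgradient mappings in [6, 9, 16].

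The purpose of this paper is to find what graphical derivatives detect between the two ends. For a cycle of $m$ graph points and $\lambda\in[0,1]$, consider the inequality
$$\sum_{j\in\mathbb Z_m}\langle y_j,x_{j+1}-x_j\rangle+\lambda\sum_{j\in\mathbb Z_m}\langle y_j,x_{j-1}-x_j\rangle\le0.\tag{1}$$
It expresses $m$-cyclic monotonicity for $\lambda=0$ and monotonicity for $\lambda=1$. Let $\lambda_m(\theta)$ be the least $\lambda$ for which (1) holds locally for every locally maximal hypomonotone mapping with $\theta$-sectorial graphical derivatives (Definition 2.2). In every Hilbert space of dimension at least two, and for $0<\theta<\pi/2$, we prove that
$$\lambda_3(\theta)=\frac{\sin(\theta/3)}{\sin((\pi-\theta)/3)},\qquad \lambda_m(\theta)=1\quad(m\ge4).$$
Thus a sector condition improves the conclusion of [8] by an exact amount on triples. On longer cycles it does not improve (1) at all, however narrow the sector. The lower bounds hold already for Lipschitz, strongly monotone, everywhere differentiable mappings.

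The closest earlier results are Asplund's linear theorem and Garrido's two-point criterion, and we use both. To our knowledge, the constants above have not been determined before. Testing only linear subspaces of tangent cones follows an idea of Gfrerer and Outrata [10]. Our upper bound is a calibration argument, a method applied to optimal transport graphs in [13]. The first-order system behind Lemma 3.1 is analogous to the spinor representation of Lagrangian surfaces in [11].

Section 2 fixes notation and relates sectors to cyclic monotonicity. Section 3 proves the three-point inequality. Section 4 constructs the examples giving the lower bounds, and Section 5 contains final comments.

## 2 Preliminaries and Auxiliary Results

Let $\mathcal H$ be a real Hilbert space, and let $\mathbb B_r$ be its open ball of radius $r$ about the origin. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle p,q\rangle=\operatorname{Re}(p\bar q)$. Derivatives of planar mappings are real-linear.

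For $C\subset\mathcal H\times\mathcal H$ and $z\in C$, the *tangent cone* $T(z;C)$ consists of the norm limits of sequences $(z_n-z)/s_n$ with $z_n\in C$ and $s_n\searrow0$. It contains the *derivable cone*
$$T^\flat(z;C):=\{\zeta:\operatorname{dist}(z+s\zeta,C)=o(s)\text{ as }s\searrow0\}.$$
The *graphical derivative* of $F\colon\mathcal H\rightrightarrows\mathcal H$ at $z\in\operatorname{gph}F$ is the mapping $DF(z)$ with graph $T(z;\operatorname{gph}F)$. It is *$0$-lower-definite* if $\langle u,v\rangle\ge0$ on that graph.

We call $F$ *locally maximal monotone* at $(\bar x,\bar y)\in\operatorname{gph}F$ if, for some neighborhood $U\times V$ of that point, the set $\operatorname{gph}F\cap(U\times V)$ is monotone and no monotone extension of it has further points in $U\times V$. A maximal monotone mapping has this property at every point of its graph [12, Theorem 3.3]. We call $F$ *locally maximal hypomonotone* at $(\bar x,\bar y)$ if $F+\rho\,\mathrm{Id}$ is locally maximal monotone at $(\bar x,\bar y+\rho\bar x)$ for some $\rho>0$.

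The following is the case $\kappa=0$ of [8, Corollary 3.7].

**Proposition 2.1 (Garrido).** *A mapping $F$ is locally maximal monotone at $(\bar x,\bar y)$ if and only if it is locally maximal hypomonotone there and $DF(z)$ is $0$-lower-definite for all $z\in\operatorname{gph}F$ near $(\bar x,\bar y)$.*

An *$m$-cycle* is a family $(x_j,y_j)_{j\in\mathbb Z_m}$ in $\mathcal H\times\mathcal H$, with repetitions allowed. Put
$$\Sigma_\pm:=\sum_j\langle y_j,x_{j\pm1}-x_j\rangle,\qquad\text{so that}\qquad\Sigma_++\Sigma_-=-\sum_j\langle y_{j+1}-y_j,x_{j+1}-x_j\rangle.\tag{2}$$
These sums do not change if the cycle is translated or a point is repeated consecutively. They are exchanged if the order is reversed, and also if each $x_j$ is swapped with $y_j$.

We say that $F$ is *locally $(m,\lambda)$-monotone* at $(\bar x,\bar y)$ if $\Sigma_++\lambda\Sigma_-\le0$ for all $m$-cycles in $\operatorname{gph}F$ lying in some neighborhood of $(\bar x,\bar y)$. For $\lambda=0$ this is *local $m$-cyclic monotonicity*. If $\lambda=0$ works for every $m$ on a single neighborhood, $F$ is *locally cyclically monotone*.

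**Definition 2.2.** Let $0\le\theta<\pi/2$. A linear subspace $L\subset\mathcal H\times\mathcal H$ is *$\theta$-sectorial* if all $(u,v),(u',v')\in L$ satisfy
$$\langle u,v\rangle\ge0,\qquad|\langle v,u'\rangle-\langle v',u\rangle|\le\tan\theta\,\big(\langle u,v\rangle+\langle u',v'\rangle\big).\tag{3}$$
A bounded linear operator is $\theta$-sectorial if its graph is. We say that $DF$ is *$\theta$-sectorial around* $(\bar x,\bar y)$ if, for all $z\in\operatorname{gph}F$ near that point, $DF(z)$ is $0$-lower-definite and every linear subspace contained in $T^\flat(z;\operatorname{gph}F)$ is $\theta$-sectorial.

For an operator, (3) says that the numerical range of its complexification lies in the sector $|\arg z|\le\theta$. The $\theta$-sectorial operators form a closed convex cone. This cone contains the positive semidefinite self-adjoint operators and the inverses of its invertible elements. If $\theta>0$, it also contains a neighborhood of $\mathrm{Id}$.

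For a Fréchet differentiable $F$, both tangent cones at $(x,F(x))$ equal $\operatorname{gph}F'(x)$. In that case Definition 2.2 just asks that $F'(x)$ be $\theta$-sectorial for $x$ near $\bar x$.

Part (a) of the next lemma is Asplund's theorem [1], stated for subspaces.

**Lemma 2.3.**

(a) *For $k\ge3$, a linear subspace of $\mathcal H\times\mathcal H$ is $k$-cyclically monotone if and only if it is $\pi/k$-sectorial.*

(b) *Let $0<\theta<\pi/2$, let $A$ be a linear operator on $\mathbb R^2$, and put $b_{ij}=\langle Ae_i,e_j\rangle$ for an arbitrary basis $e_1,e_2$. Suppose that $b_{11},b_{22}>0$ and*
$$(b_{12}-b_{21})^2\le\tan^2\theta\,\big(4b_{11}b_{22}-(b_{12}+b_{21})^2\big).$$
*Then $A$ is $\theta$-sectorial. The displayed inequality holds whenever $\max\{b_{12}^2,b_{21}^2\}\le b_{11}b_{22}\sin^2\theta$.*

*Proof.* (a) A $k$-cycle in the subspace is a sum of modes $j\mapsto\cos(jt)(u,v)+\sin(jt)(u',v')$, where $t=2\pi l/k$, $0\le l\le k/2$, and the coefficients lie in the subspace. By orthogonality, the modes contribute additively to $\Sigma_+$. The mode $l=0$ contributes $0$, and the mode $l=k/2$, if present, contributes $-2k\langle u,v\rangle$. Every other mode contributes
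$$\tfrac k2\sin t\,\Big[\langle v,u'\rangle-\langle v',u\rangle-\tan\tfrac t2\,\big(\langle u,v\rangle+\langle u',v'\rangle\big)\Big].$$
All contributions are nonpositive under (3) with $\theta=\pi/k$. Conversely, the modes with $l=1$ yield (3).

(b) The symmetric part $S$ of $(b_{ij})$ is positive semidefinite, and $|b_{12}-b_{21}|\le2\tan\theta\sqrt{\det S}$. Let the columns of $U$ be the coordinates of $u$ and $u'$. Then
$$|\langle Au,u'\rangle-\langle Au',u\rangle|=|b_{12}-b_{21}|\,|\det U|,\qquad\langle Au,u\rangle+\langle Au',u'\rangle=\operatorname{tr}(U^{\top}SU)\ge2\sqrt{\det S}\,|\det U|.$$
This gives (3). The last assertion follows from $(b_{12}\pm b_{21})^2\le4b_{11}b_{22}\sin^2\theta$. ∎

Consequently, the sector condition follows from $k$-cyclic monotonicity of either the mapping or its derivatives.

**Lemma 2.4.** *Let $k\ge3$. Then $DF$ is $\pi/k$-sectorial around $(\bar x,\bar y)$ in each of the following cases:*

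(a) *$DF(z)$ is $k$-cyclically monotone for all $z\in\operatorname{gph}F$ near $(\bar x,\bar y)$;*

(b) *$F$ is locally $k$-cyclically monotone at $(\bar x,\bar y)$.*

*Proof.* Repeating points shows that $k$-cyclic monotonicity implies monotonicity. Lower-definiteness follows in (a) because $(0,0)\in\operatorname{gph}DF(z)$, and in (b) by taking limits of difference quotients.

In both cases $T^\flat(z;\operatorname{gph}F)$ is $k$-cyclically monotone. In (a), it is a subset of $\operatorname{gph}DF(z)$. In (b), each of its cycles is a limit, as $s\searrow0$, of cycles in $(\operatorname{gph}F-z)/s$. Now apply Lemma 2.3(a). ∎

## 3 A Three-Point Inequality

Let $\omega=e^{2\pi i/3}$ and $\Delta=\operatorname{conv}\{1,\omega,\omega^2\}$, and put
$$\Lambda(\theta):=\frac{\sin(\theta/3)}{\sin((\pi-\theta)/3)}.$$
We first construct a parametrization of the interior of $\Delta$. It will give both the inequality and its extremal mapping.

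**Lemma 3.1.** *There is an orientation-preserving $C^\infty$ diffeomorphism $X\colon\mathbb C\to\operatorname{int}\Delta$ with the following properties.*

(a) *For $\beta\in\mathbb R$, the mapping $X_\beta(w):=e^{i\beta/3}X(e^{2i\beta/3}w)$ satisfies*
$$X_\beta'(w)h=\mu_\beta(w)\,X'(w)(e^{i\beta}h)\qquad(w,h\in\mathbb C)$$
*for some positive function $\mu_\beta$.*

(b) *As $R\to\infty$, $X(Re^{i\varphi})\to\omega^j$ locally uniformly on $|\varphi-2\pi j/3|<\pi/3$.*

(c) *As $R\to\infty$, the measures $\partial_\varphi X(Re^{i\varphi})\,d\varphi$ on $\mathbb R/2\pi\mathbb Z$ have bounded total variation and converge weakly to*
$$\sum_{j\in\mathbb Z_3}(\omega^{j+1}-\omega^j)\,\delta_{\varphi_j},\qquad\varphi_j:=(2j+1)\pi/3.$$
*Their variation outside any neighborhood of $\{\varphi_0,\varphi_1,\varphi_2\}$ tends to zero.*

*Proof.* Let $a=\operatorname{Ai}$ be the Airy function. We use the following facts [15, Chapter 9]: $a''(s)=s\,a(s)$, $a>0$ on $[0,\infty)$, and
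$$a(s)\sim\frac{s^{-1/4}}{2\sqrt\pi}e^{-\frac23s^{3/2}},\qquad-a'(s)\sim\frac{s^{1/4}}{2\sqrt\pi}e^{-\frac23s^{3/2}}\qquad(s\to\infty).\tag{4}$$
Put $E(w)=\exp(-\frac23\operatorname{Re}w^3)$. With $a$ and $a'$ evaluated at $|w|^2$, the Airy equation gives
$$\partial_{\bar w}(-Ea')=E\,(\bar w^2a'-w^2\bar w\,a)=\partial_w(E\bar w\,a).$$
Hence there is a smooth $X\colon\mathbb C\to\mathbb C$ with $X(0)=0$ and
$$X'(w)h=3E(w)\big(-a'(|w|^2)\,h+\bar w\,a(|w|^2)\,\bar h\big).\tag{5}$$

**Claim 1:** *Property (a) holds, and $X(\omega w)=\omega X(w)$.*

*Proof of Claim 1.* By (5),
$$X_\beta'(w)h=3E(e^{2i\beta/3}w)\big(-a'\,e^{i\beta}h+\bar w\,a\,e^{-i\beta}\bar h\big).$$
This is (a) with $\mu_\beta(w)=E(e^{2i\beta/3}w)/E(w)$. Since $\mu_\pi=1$, we get $X_\pi=-X$, which is the stated symmetry.

**Claim 2:** *Properties (b) and (c) hold, and $\operatorname{dist}(X(w),\partial\Delta)\to0$ as $|w|\to\infty$.*

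*Proof of Claim 2.* By symmetry it suffices to consider $0\le\varphi\le2\pi/3$. From (4) and (5), uniformly in $\varphi$,
$$\partial_\varphi X(Re^{i\varphi})=3iE\,\big(-Ra'(R^2)e^{i\varphi}-R^2a(R^2)e^{-2i\varphi}\big)=\rho_R(\varphi)\Big(\tfrac{\sqrt3}2\,i\,(e^{i\varphi}-e^{-2i\varphi})+o(1)\Big),$$
where
$$\rho_R(\varphi)=\sqrt{3R^3/\pi}\,\exp\big(-\tfrac23R^3(1+\cos3\varphi)\big).$$
On this interval, $\frac23(1+\cos3\varphi)$ vanishes only at $\pi/3$, where it is asymptotic to $3(\varphi-\pi/3)^2$. By Laplace's method, $\rho_R\,d\varphi$ converges weakly on $[0,2\pi/3]$ to the unit mass at $\pi/3$. At that point $\frac{\sqrt3}2i(e^{i\varphi}-e^{-2i\varphi})=\omega-1$. Therefore
$$\int_0^{2\pi/3}\big|\partial_\varphi X(Re^{i\varphi})-(\omega-1)\rho_R(\varphi)\big|\,d\varphi\to0,$$
which proves (c).

Integration gives $(\omega-1)X(R)=X(\omega R)-X(R)\to\omega-1$, so $X(R)\to1$. Consequently, uniformly in $\varphi$,
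$$X(Re^{i\varphi})=1+(\omega-1)\int_0^\varphi\rho_R+o(1).$$
This proves the other two assertions.

**Claim 3:** *$X$ is an orientation-preserving diffeomorphism onto $\operatorname{int}\Delta$.*

*Proof of Claim 3.* The function $a'(s)^2-s\,a(s)^2$ has derivative $-a(s)^2$ and tends to zero at infinity. Thus
$$\det X'(w)=9E(w)^2\big(a'^2-|w|^2a^2\big)=9E(w)^2\int_{|w|^2}^\infty a(s)^2\,ds>0.$$
In particular $X$ is open. So, for each nonzero real-linear functional $\ell$, the maximum of $\ell\circ X$ on a closed disk is attained on its boundary. Letting the radius grow and using Claim 2, we obtain $X(\mathbb C)\subset\Delta$. Openness then gives $X(\mathbb C)\subset\operatorname{int}\Delta$.

By Claim 2 again, $X\colon\mathbb C\to\operatorname{int}\Delta$ is proper. A proper local diffeomorphism between connected manifolds is a covering. Since $\operatorname{int}\Delta$ is simply connected, $X$ is a diffeomorphism. ∎

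We next prove the inequality for Lipschitz mappings of the plane.

**Proposition 3.2.** *Let $0<\theta<\pi/2$, and let $\Phi$ be a Lipschitz mapping from a neighborhood of $\Delta$ to $\mathbb C$ whose derivative is $\theta$-sectorial almost everywhere. Then the cycle $(\omega^j,\Phi(\omega^j))_{j\in\mathbb Z_3}$ satisfies $\Sigma_++\Lambda(\theta)\Sigma_-\le0$.*

*Proof.* The $\theta$-sectorial matrices form a closed convex cone, so by mollification we may assume that $\Phi$ is smooth.

At $w=w_1+iw_2$, write $A=\Phi'(X(w))$, $u=\partial_1X(w)$ and $u'=\partial_2X(w)$. Lemma 3.1(a) reads
$$\partial_1X_\beta=\mu_\beta(u\cos\beta+u'\sin\beta),\qquad\partial_2X_\beta=\mu_\beta(u'\cos\beta-u\sin\beta).\tag{6}$$
Hence the exterior derivative of the real $1$-form $\langle\Phi\circ X,dX_\theta\rangle$ is
$$\mu_\theta\Big[\cos\theta\,\big(\langle Au,u'\rangle-\langle Au',u\rangle\big)-\sin\theta\,\big(\langle Au,u\rangle+\langle Au',u'\rangle\big)\Big]\,dw_1\wedge dw_2.$$
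The bracket is nonpositive by (3). Stokes' theorem gives, for every $R>0$,
$$\int_0^{2\pi}\big\langle\Phi(X(Re^{i\varphi})),\,\partial_\varphi X_\theta(Re^{i\varphi})\big\rangle\,d\varphi\le0.$$

Let $R\to\infty$. By Lemma 3.1(c), the measures $\partial_\varphi X_\theta\,d\varphi$ concentrate at the points $\varphi_j-2\theta/3$, with masses $e^{i\theta/3}(\omega^{j+1}-\omega^j)$. The point $\varphi_j-2\theta/3$ lies at distance $(\pi-2\theta)/3<\pi/3$ from $2\pi j/3$. Near it, the bounded functions $\Phi(X(Re^{i\varphi}))$ converge uniformly to $\Phi(\omega^j)$, by Lemma 3.1(b). We obtain
$$\sum_j\big\langle\Phi(\omega^j),\,e^{i\theta/3}(\omega^{j+1}-\omega^j)\big\rangle\le0.$$
The conclusion follows from the identities
$$e^{i\theta/3}\sin\tfrac\pi3=\sin\tfrac{\pi-\theta}3+e^{i\pi/3}\sin\tfrac\theta3,\qquad e^{i\pi/3}(\omega^{j+1}-\omega^j)=\omega^{j-1}-\omega^j.\qquad∎$$

We can now treat set-valued mappings on an arbitrary Hilbert space.

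**Theorem 3.3.** *Let $0\le\theta<\pi/2$. Suppose that $F\colon\mathcal H\rightrightarrows\mathcal H$ is locally maximal hypomonotone at $(\bar x,\bar y)$ and that $DF$ is $\theta$-sectorial around $(\bar x,\bar y)$. Then $F$ is locally $(3,\Lambda(\theta))$-monotone at $(\bar x,\bar y)$. If $\theta=0$, then $F$ is locally cyclically monotone there.*

*Proof.* Translate so that $(\bar x,\bar y)=(0,0)$. By Proposition 2.1, $F$ is locally maximal monotone. Extending a localization of $F$, we find a maximal monotone $\bar F$ and $r>0$ such that the graphs of $F$ and $\bar F$ agree in $\mathbb B_r\times\mathbb B_r$. Decrease $r$ so that the sector condition holds throughout this set.

We use a Yosida approximation, modified so that it stays in this neighborhood. Fix a smooth nondecreasing $\chi\colon\mathbb R\to[0,1]$ that vanishes on $(-\infty,r/2]$ and equals $1$ on $[r,\infty)$. For $0<\varepsilon\le1$, put
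$$N(y)=(\varepsilon+\chi(\|y\|))\,y,\qquad F_\varepsilon=(\bar F^{-1}+N)^{-1}.$$
The mapping $N$ is $C^1$, and $N'(y)$ is self-adjoint with $N'(y)\ge\varepsilon\,\mathrm{Id}$. Hence $\bar F^{-1}+N$ is maximal monotone and strongly monotone. It follows that $F_\varepsilon$ is single-valued and Lipschitz on all of $\mathcal H$ (see [4]).

**Claim 1:** *If $w\in\mathbb B_r$, $y=F_\varepsilon(w)$ and $x=w-N(y)$, then $(x,y)\in\operatorname{gph}F\cap(\mathbb B_r\times\mathbb B_r)$.*

*Proof of Claim 1.* Both $(x,y)$ and $(0,0)$ belong to $\operatorname{gph}\bar F$, so $\langle x,y\rangle\ge0$. Therefore
$$r^2>\|w\|^2\ge\|x\|^2+(\varepsilon+\chi(\|y\|))^2\|y\|^2.$$
This forces $\|x\|<r$ and $\|y\|<r$.

**Claim 2:** *Let $\ell\colon\mathbb R^d\to\mathcal H$ be affine with linear part $P$. Then the derivative of $\Phi:=P^*\circ F_\varepsilon\circ\ell$ is $\theta$-sectorial almost everywhere on the open convex set $\ell^{-1}(\mathbb B_r)$.*

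*Proof of Claim 2.* By Rademacher's theorem for Hilbert-valued mappings [5, Chapter 6], $y:=F_\varepsilon\circ\ell$ is differentiable almost everywhere. Let $\xi\in\ell^{-1}(\mathbb B_r)$ be such a point. Then $x:=\ell-N\circ y$ is differentiable at $\xi$ too. By Claim 1, the range of the derivative of $(x,y)$ at $\xi$ is a linear subspace of the derivable cone of $\operatorname{gph}F$ at $(x(\xi),y(\xi))$. It is therefore $\theta$-sectorial.

Let $(u,v)$ and $(u',v')$ be the images of $h,h'\in\mathbb R^d$ under this derivative, and put $B=N'(y(\xi))$. Then
$$\langle\Phi'(\xi)h,h'\rangle=\langle v,Ph'\rangle=\langle v,u'\rangle+\langle v,Bv'\rangle.$$
The last term is a symmetric positive semidefinite form in $(h,h')$. Hence (3) holds for $\Phi'(\xi)$, which proves the claim.

Now take an $m$-cycle $(x_j,y_j)$ in $\operatorname{gph}F\cap(\mathbb B_{r/2}\times\mathbb B_{r/2})$, and put $w_j=x_j+\varepsilon y_j$. Then $w_j\in\mathbb B_r$ and $F_\varepsilon(w_j)=y_j$. Choose affinely independent points $\xi_j\in\mathbb R^{m-1}$, with $\xi_j=\omega^j$ if $m=3$. Let $\ell$ be the affine mapping with $\ell(\xi_j)=w_j$. The mapping $\Phi$ of Claim 2 satisfies
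$$\langle\Phi(\xi_j),\xi_{j\pm1}-\xi_j\rangle=\langle y_j,w_{j\pm1}-w_j\rangle.$$

If $\theta>0$ and $m=3$, Proposition 3.2 gives $\Sigma_++\Lambda(\theta)\Sigma_-\le0$ for the cycle $(w_j,y_j)$. If $\theta=0$, then $\Phi'$ is symmetric and positive semidefinite almost everywhere on $\ell^{-1}(\mathbb B_r)$. So $\Phi$ is the gradient of a convex function there, and $\Sigma_+\le0$ for the cycle $(w_j,y_j)$, whatever $m$ is. In both cases, letting $\varepsilon\searrow0$ completes the proof. ∎

## 4 Optimality and Longer Cycles

We now show that the constant in Theorem 3.3 cannot be lowered and that, for $\theta>0$, no constant below $1$ works for longer cycles. The first lemma turns a violating cycle on a triangle into violating cycles arbitrarily close to one point.

**Lemma 4.1.** *Let $\dim\mathcal H\ge2$, $0<\theta<\pi/2$ and $\lambda\in[0,1)$. Let $\Omega\subset\mathbb R^2$ be an open triangle, and let $\Phi\colon\Omega\to\mathbb R^2$ be smooth with $\theta$-sectorial derivative. Suppose that some $m$-cycle in $\operatorname{gph}\Phi$ has $\Sigma_++\lambda\Sigma_->0$. Then there is $F\colon\mathcal H\to\mathcal H$ with $F(0)=0$ such that:*

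(a) *$F$ is Lipschitz, strongly monotone and everywhere Fréchet differentiable;*

(b) *$F'(x)$ is $\theta$-sectorial for every $x$;*

(c) *$F$ is not locally $(m,\lambda)$-monotone at $(0,0)$.*

*Proof.* Let $(x_j,y_j)$ be the given cycle. After shrinking $\Omega$, we may assume that $\Phi$ is bounded. Choose a smooth convex function $p$ on $\Omega$ that vanishes near every $x_j$ and tends to infinity at $\partial\Omega$. A sum of convex functions of the three barycentric coordinates will do. By convexity, $\|\nabla p\|$ also tends to infinity at $\partial\Omega$.

For $\varepsilon>0$, the mapping $\Phi+\nabla p+\varepsilon\,\mathrm{Id}$ is a strongly monotone, proper local diffeomorphism from $\Omega$ to $\mathbb R^2$. It is therefore a diffeomorphism onto $\mathbb R^2$. Its inverse $K$ is smooth and bounded, and has $\theta$-sectorial derivative.

The graph of $\varepsilon\,\mathrm{Id}+K$ contains the points
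$$\big(y_j+\varepsilon x_j,\ x_j+\varepsilon(y_j+\varepsilon x_j)\big),$$
which tend to $(y_j,x_j)$ as $\varepsilon\searrow0$. Taken in reverse order, they violate (1) for small $\varepsilon$. Fix such an $\varepsilon$. Then the graph of $\mathrm{Id}+\varepsilon^{-1}K$ also contains a violating cycle.

Let $\chi\colon\mathbb R^2\to[0,1]$ be smooth, compactly supported and equal to $1$ near the origin. Put $g(x)=\varepsilon^{-1}\chi(x/R)K(x)$. Since $K$ is bounded,
$$g'(x)=\varepsilon^{-1}\chi(x/R)K'(x)+O(1/R)$$
uniformly in $x$. For large $R$, it follows that $\frac12\mathrm{Id}+g'(x)$ is $\theta$-sectorial everywhere, and that the graph of $\mathrm{Id}+g$ still contains the violating cycle. Replacing $g$ by $g(c\,\cdot)/c$ with $c$ large, we may assume that its support and the first coordinates of the cycle lie in $\mathbb B_1$.

Put $c_l=(2^{-l},0)$ and $r_l=4^{-l-1}$. The balls $c_l+\mathbb B_{r_l}$, $l\ge1$, are disjoint. Define
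$$F(x)=x+\sum_{l\ge1}r_l\,g\Big(\frac{x-c_l}{r_l}\Big).$$
This mapping is smooth away from the origin. Moreover $\|F(x)-x\|\le\|g\|_\infty\|x\|^2$, so $F'(0)=\mathrm{Id}$. Its derivative is bounded, and $F'(x)-\frac12\mathrm{Id}$ is $\theta$-sectorial for every $x$. This proves (a) and (b).

Over each ball, the graph of $F$ contains a translated and rescaled copy of the violating cycle. These copies converge to $(0,0)$, which proves (c). For $\mathcal H=\mathbb R^2\oplus\mathcal H'$, use $F\oplus\mathrm{Id}$. ∎

The diffeomorphism of Lemma 3.1 also provides the extremal mapping for triples.

**Example 4.2 (three points).** Let $0<\theta<\pi/2$ and $\beta=\theta+\pi/2$. Define
$$\Phi=-i\,X_\beta\circ X^{-1}\quad\text{on }\operatorname{int}\Delta.$$
Write $A=\Phi'(X(w))$, $u=\partial_1X(w)$, $u'=\partial_2X(w)$ and $J=\langle iu,u'\rangle=\det X'(w)>0$. By (6),
$$Au=i\mu_\beta(u\sin\theta-u'\cos\theta),\qquad Au'=i\mu_\beta(u\cos\theta+u'\sin\theta).$$
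Hence
$$\langle Au,u\rangle=\langle Au',u'\rangle=\mu_\beta J\cos\theta,\qquad\langle Au,u'\rangle=-\langle Au',u\rangle=\mu_\beta J\sin\theta.$$
Lemma 2.3(b) shows that $A$ is $\theta$-sectorial.

Take $x_j=X(R\omega^j)$ and let $R\to\infty$. Since $|2\beta/3-2\pi/3|<\pi/3$, Lemma 3.1(b) gives
$$x_j\to\omega^j,\qquad\Phi(x_j)\to-ie^{i\beta/3}\omega^{j+1}=e^{i(\pi+\theta)/3}\omega^j.$$
Using $\omega^{\pm1}-1=\sqrt3\,e^{\pm5\pi i/6}$, we find that the cycles $(x_j,\Phi(x_j))$ satisfy
$$\Sigma_+\to3\sqrt3\,\sin\frac\theta3,\qquad\Sigma_-\to-3\sqrt3\,\sin\frac{\pi-\theta}3.$$
Thus, for every $\lambda<\Lambda(\theta)$, we have $\Sigma_++\lambda\Sigma_->0$ when $R$ is large.

For four points we use a trapezoid with one very short side. Along it, $\Sigma_++\Sigma_-$ can be made arbitrarily small while $\Sigma_+$ stays near $2$.

**Example 4.3 (four points).** Let $0<\theta<\pi/2$ and $\lambda\in[0,1)$. Put
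$$\varepsilon=\frac{1-\lambda}8,\qquad\delta=\frac{\sin^2\theta}{64}.$$
On $(-1,1)$, let $\psi(\tau)=(1-\tau^2)^\delta$ and $q(\tau)=\tau^2$. Let $\phi$ be a smooth function with $\phi(\tau)=\pm1$ for $\pm\tau\ge1/2$. Direct differentiation gives
$$-\psi''=2\delta(1-\tau^2)^{\delta-1}+4\delta(1-\delta)\tau^2(1-\tau^2)^{\delta-2}>0,\qquad\psi'^2\le2\delta\,\psi\,|\psi''|.\tag{7}$$
Since $\phi'$ has compact support, we can choose $M>0$ such that, on $(-1,1)$,
$$\phi''^2\le2\varepsilon M|\psi''|,\qquad4\phi'^2\le\varepsilon M\psi\sin^2\theta.\tag{8}$$

On the triangle $\Omega=\{(r,t):|t|<r<2\}$, write $\tau=t/r$ and $s=r-1$. For a function $f$ on $(-1,1)$, put $\hat f(r,t)=rf(t/r)$. With $\nabla r=(1,0)$, define
$$\Phi=M\big(s\hat\psi\,\nabla r-s^2\nabla\hat\psi\big)+\big(\hat\phi\,\nabla r-s\nabla\hat\phi\big)+\varepsilon\nabla\hat q.$$

**Claim 1:** *$\Phi'$ is $\theta$-sectorial on $\Omega$.*

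*Proof of Claim 1.* At a given point, use the basis $e_1=(1,\tau)$, $e_2=(0,1)$. For every smooth $f$,
$$\langle\nabla\hat f,e_1\rangle=f,\qquad\langle\nabla\hat f,e_2\rangle=f',\qquad\nabla^2\hat f\,e_1=0,\qquad\langle\nabla^2\hat f\,e_2,e_2\rangle=f''/r.$$
The numbers $b_{ij}=\langle\Phi'e_i,e_j\rangle$ are therefore
$$b_{11}=M\psi,\qquad b_{12}=-2Ms\psi'-\phi',\qquad b_{21}=Ms\psi'+\phi',\qquad b_{22}=\frac{Ms^2|\psi''|-s\phi''+2\varepsilon}{r}.$$
By (8),
$$|s\phi''|\le\varepsilon+\frac{s^2\phi''^2}{4\varepsilon}\le\varepsilon+\tfrac12Ms^2|\psi''|.$$
Since $r<2$, it follows that $b_{22}>0$ and
$$b_{11}b_{22}\ge\tfrac14M^2s^2\psi|\psi''|+\tfrac12\varepsilon M\psi.$$
Using (7) and (8), we conclude that
$$\max\{b_{12}^2,b_{21}^2\}\le8M^2s^2\psi'^2+2\phi'^2\le16\delta M^2s^2\psi|\psi''|+2\phi'^2\le b_{11}b_{22}\sin^2\theta.$$
Lemma 2.3(b) proves the claim.

**Claim 2:** *Some $4$-cycle in $\operatorname{gph}\Phi$ has $\Sigma_++\lambda\Sigma_->0$.*

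*Proof of Claim 2.* In the same basis,
$$\langle\Phi,e_1\rangle=Ms\psi+\phi+\varepsilon\tau^2,\qquad\langle\Phi,e_2\rangle=-Ms^2\psi'-s\phi'+2\varepsilon\tau.\tag{9}$$
For $\tau_0\in(1/2,1)$ and small $\eta>0$, consider the cycle over the points
$$x_1=\eta(1,\tau_0),\qquad x_2=(1,\tau_0),\qquad x_3=(1,-\tau_0),\qquad x_4=\eta(1,-\tau_0).$$
Keep $\tau_0$ fixed and let $\eta\searrow0$. By (9), $\Phi(x_1)$ and $\Phi(x_4)$ stay bounded, so the side $[x_4,x_1]$ contributes $o(1)$ to both sums. The other three sides give
$$\begin{aligned}\Sigma_+&\to\big(1-M\psi(\tau_0)+\varepsilon\tau_0^2\big)-4\varepsilon\tau_0^2+\big(1-\varepsilon\tau_0^2\big),\\ \Sigma_-&\to-\big(1+\varepsilon\tau_0^2\big)-4\varepsilon\tau_0^2+\big(-1-M\psi(\tau_0)+\varepsilon\tau_0^2\big).\end{aligned}$$
As $\tau_0\nearrow1$, we have $\psi(\tau_0)\to0$, so these limits tend to $2-4\varepsilon$ and $-2-4\varepsilon$. The claim follows because
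$$(2-4\varepsilon)+\lambda(-2-4\varepsilon)\ge2(1-\lambda)-8\varepsilon=1-\lambda>0.$$

Combining the two examples with Theorem 3.3 determines the constants defined in the introduction.

**Theorem 4.4.** *Let $\dim\mathcal H\ge2$, $0<\theta<\pi/2$, $m\ge3$ and $\lambda\in[0,1]$. The following assertions are equivalent.*

(a) *Every $F\colon\mathcal H\rightrightarrows\mathcal H$ that is locally maximal hypomonotone at a point of its graph, with $DF$ $\theta$-sectorial around that point, is locally $(m,\lambda)$-monotone there.*

(b) *Every Lipschitz, strongly monotone, Fréchet differentiable $F\colon\mathcal H\to\mathcal H$ whose derivative is everywhere $\theta$-sectorial is locally $(m,\lambda)$-monotone at $(0,F(0))$.*

(c) *Either $m=3$ and $\lambda\ge\dfrac{\sin(\theta/3)}{\sin((\pi-\theta)/3)}$, or $m\ge4$ and $\lambda=1$.*

*Proof.* (a)⇒(b): For $F$ as in (b), the mapping $F+\mathrm{Id}$ is continuous and monotone on $\mathcal H$, hence maximal monotone. So $F$ is locally maximal hypomonotone, and (a) applies.

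(b)⇒(c): If $m=3$ and $\lambda<\Lambda(\theta)$, apply Lemma 4.1 to Example 4.2. If $m\ge4$ and $\lambda<1$, apply it to Example 4.3, repeating a point to obtain an $m$-cycle. In both cases (b) fails.

(c)⇒(a): For $\lambda=1$, use Proposition 2.1 and (2). For $m=3$ and $\lambda=\Lambda(\theta)$, use Theorem 3.3. The remaining inequalities are convex combinations of these two. ∎

In particular, the direct analogue of Garrido's criterion holds only at the two ends of the scale. Below, $k=\infty$ stands for cyclic monotonicity.

**Corollary 4.5.** *Let $\dim\mathcal H\ge2$ and $k\in\{2,3,\dots,\infty\}$. Consider the following statement: if $F$ is locally maximal hypomonotone at $(\bar x,\bar y)$ and $DF(z)$ is $k$-cyclically monotone for all nearby $z\in\operatorname{gph}F$, then $F$ is locally $k$-cyclically monotone at $(\bar x,\bar y)$.*

*This statement is true exactly for $k=2$ and $k=\infty$. For $3\le k<\infty$, its hypotheses imply local $(3,\lambda)$-monotonicity with $\lambda=\Lambda(\pi/k)$, and with no smaller $\lambda\ge0$.*

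*Proof.* The case $k=2$ follows from Proposition 2.1. If $k=\infty$, Lemma 2.3(a), applied to every finite order, shows that $DF$ is $0$-sectorial around $(\bar x,\bar y)$. Then Theorem 3.3 applies.

For $3\le k<\infty$, the inequality with $\Lambda(\pi/k)$ follows from Lemma 2.4 and Theorem 3.3. By Lemma 2.3(a), the mappings in Theorem 4.4(b) with $\theta=\pi/k$ have $k$-cyclically monotone derivatives. Hence no smaller $\lambda$ works. Since $\Lambda(\pi/k)>0$, even local $3$-cyclic monotonicity can fail. ∎

## 5 Concluding Remarks

For locally maximal hypomonotone mappings in dimension at least two, Theorems 3.3 and 4.4 identify all the inequalities (1) implied by a sector condition on the graphical derivative. As $\theta\searrow0$, the three-point constant tends to zero like $2\theta/(3\sqrt3)$. The constant for four or more points equals $1$ for every $0<\theta<\pi/2$ and drops to $0$ at $\theta=0$. Both effects are nonlinear, since a $\theta$-sectorial linear operator is $m$-cyclically monotone as soon as $\theta\le\pi/m$.

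Our examples are Lipschitz and strongly monotone, but we do not bound the ratio of the Lipschitz constant to the modulus of strong monotonicity. We have not determined the optimal constants when this ratio is prescribed.
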